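# A Square-Root Law for Quadratic Assignment on Graphs of Bounded Pathwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature correspondence with pairwise affinities can be solved exactly by dynamic programming when the interaction graph has bounded width, provided that two features may share a location. We determine how much is lost when the matching must be one-to-one. For maximizing nonnegative affinities on graphs of fixed pathwidth or treedepth $w$, the best polynomial-time approximation ratio is $\Theta(\sqrt w)$ unless NP = RP. First, we round a linear relaxation of level $O(\sqrt w)$ to obtain both a bound on the optimum and a random matching whose expected score is within $O(\sqrt w)$ of that bound. Second, we show that for each fixed $w>64$, any ratio below $\sqrt w/8$ is NP-hard to achieve, even when the task is to embed one unweighted graph in another. For fixed treewidth $w$, the same rounding gives ratio $O(w/\log w)$, and the exact order remains open.

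## 1. Introduction

A correspondence between two sets of image features should preserve the relations among features, and it should use each target location at most once. Either requirement alone can be tractable. Dynamic programming optimizes arbitrary pairwise scores on any interaction graph of bounded width, and bipartite matching enforces the one-to-one constraint when there are no pairwise scores. Together they give the quadratic assignment problem, which is NP-hard on a chain.

Many practical methods therefore run the two algorithms side by side [11, 19]. Yarkony, Fowlkes and Ihler [20] compute min-marginals on a covering tree and pass them to a bottleneck assignment. This yields a matching and a bound against which to judge it, but the two need not be close. Their work raises a basic question. When dynamic programming handles the pairwise scores perfectly, how close can any efficient method bring the matching and the bound?

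We study this question for nonnegative affinities that are to be maximized, a common normalization in graph matching [11]. When the affinities factor as a flow times a distance, Makarychev, Manokaran and Sviridenko [14] achieve ratio $O(\sqrt n)$ on $n$ points, improving on [15]. Their hardness result comes from label cover and does not keep the width bounded. For a fixed width $w$, little seems to be known. A graph of treewidth $w$ is a union of $2w$ star forests, and star forests admit constant ratios (see [15] for the factored case), which gives $O(w)$. On chains the problem is APX-hard [16]. We know of no earlier result that excludes either a constant ratio or a linear one as the true answer.

We show that for pathwidth and treedepth the answer is $\Theta(\sqrt w)$, unless NP = RP. The algorithm accepts arbitrary nonnegative affinity tables and runs in polynomial time for fixed $w$. The hardness holds already for factored affinities with entries in $\{0,1\}$. Since these instances are solved exactly once the one-to-one constraint is dropped, that constraint accounts for the whole loss.

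Section 2 describes the relaxation. Section 3 rounds it along a randomly colored forest, and Section 4 derives the guarantees for pathwidth and treewidth. Section 5 proves the matching hardness result. The proof of one lemma, a variant of a known set cover construction, is in the supplement.

## 2. Bounds from Local Distributions

There are $n$ points and $K\ge n$ labels. A labeling $X$ has score

$$A(X)=\sum_i a_i(X_i)+\sum_{ij\in G}a_{ij}(X_i,X_j),$$

where all affinities are nonnegative rationals and $G$ is the interaction graph. We call each vertex and each edge of $G$ a *term*. Let $A^*$ be the largest score of a one-to-one labeling. The energy of [20] corresponds to $-A$, so an upper bound on $A^*$ is a lower bound on the energy. Running times omit a polynomial factor in the bit length of the affinities.

A path decomposition of width $w$ is a sequence of bags, each with at most $w+1$ points, such that every term lies in a bag and the bags containing any given point are consecutive. The *pathwidth* is the least such $w$. The *treedepth* is the least depth of a rooted forest in which every term lies on a root path, where depth counts vertices. A graph of treedepth $w+1$ has pathwidth at most $w$, and treewidth is at most pathwidth. For fixed $w$, path and tree decompositions of width $w$ can be found in linear time when they exist [5].

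The bounds of [20] have no guarantee in terms of width. Suppose that $G$ has no edges and that each of $n\ge 2$ points has affinity 1 for the first label and 0 for the others. Then $A^*=1$, while the covering tree gives $n$ and bottleneck assignment gives $n-1$.

We use a relaxation of Sherali–Adams type [18], whose level $t=2$ corresponds to the bound of Adams and Johnson [1]. There is a variable $y(\alpha)\ge0$ for each labeling $\alpha$ of at most $t$ points. We set $y(\emptyset)=1$, and $y(\alpha)=0$ if $\alpha$ repeats a label. For each labeling $\alpha$ of a set $S$ with $|S|<t$, we require

$$\sum_k y(\alpha,\,i\mapsto k)=y(\alpha)\qquad\text{for every } i\notin S, \tag{1}$$

$$\sum_{i\notin S} y(\alpha,\,i\mapsto k)\le y(\alpha)\qquad\text{for every label } k. \tag{2}$$

By (1), $y$ defines consistent distributions on the labelings of all sets of at most $t$ points. We write $y(X_i=k\mid X_S)$ for their conditional probabilities. Constraint (2) says that each label is used at most once in expectation, even after conditioning on $X_S$.

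Let $c_e$ be the expected affinity of term $e$ under $y$, and let $A_t$ be the maximum of $\sum_e c_e$. Every one-to-one labeling gives a feasible $y$, so $A^*\le A_t$. The program can be solved in time $(nK)^{O(t)}$. From now on $y$ is an optimal solution.

## 3. Colored Forest Rounding

Given a forest of depth at most $t$, we can draw labels from the roots downward so that every root path has the distribution prescribed by $y$. This is a standard technique. It is used in [3, 4] to round tree-structured programs whose capacities may be exceeded. The difficulty is that different branches collide. Each common ancestor can contribute one more expected collision, so a deep forest cannot be turned into a matching cheaply.

We split the points at random into $R$ colors and sample each color separately. This retains only about a $1/R$ fraction of the edges, but it reduces collisions in two ways. A point has $R$ times fewer ancestors, and each ancestor passes its label information to $R$ times fewer competitors. For a forest of depth $h$, the expected number of collisions within a color falls to about $h/R^2$, so $R\approx\sqrt h$ suffices.

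To treat all the width parameters together, define an *elimination scheme* to be a linearly ordered subset $V'$ of the points, with a set $\Gamma(v)\subseteq V'$ of later points for each $v\in V'$, such that

$$u,u'\in\Gamma(v)\ \text{ and }\ u<u'\quad\Longrightarrow\quad u'\in\Gamma(u). \tag{3}$$

The scheme *covers* the vertex terms in $V'$ and the edge terms $\{v,u\}$ with $u\in\Gamma(v)$. A rooted forest gives a scheme by placing deeper points first and letting $\Gamma(v)$ be the proper ancestors of $v$.

> 1. Put $p=1/(8R)$. Independently for each point of $V'$, choose each of the colors $1,\dots,R$ with probability $p$, and no color with probability $7/8$.
> 2. The parent of a colored point $v$ is the earliest point of $\Gamma(v)$ with the same color, if there is one. Let $P(v)$ be the path from $v$ to its root, including both ends. Call $v$ *active* if $|P(v)|\le t$.
> 3. From the roots downward, draw the label of each active point $v$ from $y(X_v=\cdot\mid X_{P(v)\setminus\{v\}})$.
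> 4. An active point keeps its label if no other point drew it. Give all remaining points distinct unused labels.

**Figure 1.** Colored forest rounding for a given elimination scheme and integer $R\ge1$.

The output is one-to-one, and step 4 is possible because $K\ge n$.

### 3.1. Counting Collisions

We first record what a root path reveals about the coloring.

**Lemma 3.1** *Suppose $v$ has color $\kappa$. Then $P(v)$ contains every point of $\Gamma(v)$ of color $\kappa$. Conditioned on $\kappa$ and $P(v)$, each point outside $P(v)$ has color $\kappa$ with probability at most $p$, and is colored with probability at most $1/8$.*

**Proof** Let $u\in\Gamma(v)$ have color $\kappa$. The parent $v'$ of $v$ exists and satisfies $v'\le u$. If $v'\ne u$, then $u\in\Gamma(v')$ by (3), and we repeat the argument from $v'$. This proves the first claim.

The event that $v$ has color $\kappa$ and a given root path says exactly that the points of the path have color $\kappa$ and that certain other points do not. Hence the color of a point outside the path is either unconditioned or conditioned to differ from $\kappa$. Both bounds follow, since $(1/8-p)/(1-p)\le1/8$. ∎

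**Lemma 3.2** *Condition on the color of $v$ and on a path $P(v)$ with $\ell\le t$ points. The labels on this path have the distribution prescribed by $y$. Conditioned also on these labels, the expected number of points outside the path that draw any given label $k$ is at most $1/8+p\ell$.*

**Proof** The first claim follows by multiplying the conditional probabilities in step 3. It holds for every coloring that produces this path. The labels on the path are therefore conditionally independent of the rest of the coloring, and Lemma 3.1 still applies after we condition on them.

Fix such a coloring and an active point $u\notin P(v)$. The set $S=P(u)\cap P(v)$ is either empty or a segment of $P(v)$ starting at the root, and $|S|<t$. The labels on $P(u)\setminus S$ are drawn using only $X_S$ and fresh randomness. By (1), the probability that $u$ draws $k$, given the labels on $P(v)$, is $y(X_u=k\mid X_S)$.

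Averaging over the colorings, the expected number in question is

$$\sum_{S}\ \sum_{u\notin P(v)}\Pr\big[u\text{ active},\ P(u)\cap P(v)=S\big]\;y(X_u=k\mid X_S),$$

where $S$ ranges over the empty set and the root segments with fewer than $t$ points. For $S=\emptyset$, the probability in this sum is at most $1/8$. For each of the at most $\ell$ other sets, $u$ must have the color of $v$, so the probability is at most $p$. For each $S$, the factors $y(X_u=k\mid X_S)$ sum to at most 1 by (2). ∎

Call a covered term *monochrome* if all its points receive the same color. Its *path* is $P(v)$, where $v$ is its earliest point.

**Theorem 3.3** *Suppose that for every covered term, the expected size of its path, given that the term is monochrome, is at most $d$. If $d\le R$ and $4d\le t$, then the output of Figure 1 satisfies*

$$\mathbb E\,A(X)\ \ge\ \frac1{256R}\sum_{e\text{ covered}}c_e .$$

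**Proof** A covered term $e$ is monochrome with probability at least $Rp^2=1/(64R)$. By Lemma 3.1, this happens exactly when its earliest point is colored and its path contains all of $e$. Condition on the color and on such a path, of size $\ell$.

If $\ell\le t$, the labels drawn for $e$ have expected affinity $c_e$. Points on the path draw distinct labels, and $e$ uses at most two labels. By Lemma 3.2, whatever these labels are, all of them are kept with probability at least $1-2(1/8+p\ell)$. Since affinities are nonnegative, the conditional expected contribution of $e$ is at least

$$c_e\left(\tfrac34-2p\ell-\ell/t\right).$$

This bound also holds when $\ell>t$, because it is then nonpositive. Averaging over the path gives at least $c_e(3/4-2pd-d/t)\ge c_e/4$. Summing over the covered terms completes the proof. ∎

## 4. Guarantees for Graphs of Bounded Width

### 4.1. Pathwidth

A graph of small pathwidth can have unbounded treedepth, as a long chain shows. We only need a shallow forest that retains a constant fraction of the weights $c_e$. Dvořák and Sereni [7] study such trade-offs, and for treewidth $w$ their depth bound is at least exponential in $w$. For pathwidth we show that linear depth is enough. The idea is to measure length along the decomposition by the weights themselves, and then apply the one-third shift of dyadic intervals familiar from harmonic analysis.

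**Lemma 4.1** *Given a path decomposition of width $w$ and weights $c_e\ge0$, we can find in polynomial time a rooted forest on a subset of the points that has depth at most $36(w+1)$ and covers terms carrying at least $1/6$ of the total weight.*

**Proof** We may assume that the total weight is positive, and we scale it to $1/3$. Assign each term to a bag containing it. Tile $[0,1/3)$ by half-open segments $S_e$ of length $c_e$, in the order of their bags. Let $I_v$ be the union of the segments assigned to bags containing $v$. Then $I_v$ is an interval, $S_e\subseteq I_v$ whenever $v\in e$, and

$$\sum_v|I_v|\le (w+1)/3 .$$

Discard the points with $|I_v|=0$, since their terms have weight zero. For each other point let $\lambda_v$ be the least number of the form $2^{-j}$, with integer $j\ge0$, that is at least $3|I_v|$. Thus $\lambda_v<6|I_v|$.

Consider the three families of half-open dyadic intervals translated by $0$, $1/3$ and $2/3$. At scale $\lambda=2^{-j}$, their three sets of endpoints partition the lattice $(\lambda/3)\mathbb Z$, because $2^j$ is invertible modulo 3. The interior of $I_v$ contains at most one point of $(\lambda_v/3)\mathbb Z$. So in at least two families, $I_v$ lies inside a single interval of length $\lambda_v$. Call $v$ *good* for those families.

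Each term has at most two points, so it is good for some family. Choose a family whose good terms have weight at least $1/9$. For each good point $v$, let $J_v\supseteq I_v$ be its interval of length $\lambda_v$ in this family.

Make $u$ an ancestor of $v$ if $J_u\supsetneq J_v$, or if $J_u=J_v$ and $u$ has the smaller index. Any two intervals of the family are nested or disjoint, so this defines a forest on the good points. The points of a good term of positive weight lie on one root path, since their intervals all contain $S_e$.

Let $\phi(x)$ count the good points $v$ with $x\in J_v$. The depth of $v$ is at most $\phi(x)$ for every $x\in J_v$, and

$$\int\phi\le 6\sum_v|I_v|\le 2(w+1).$$

Remove all points of depth greater than $36(w+1)$. If a good term $e$ loses a point, then $\phi>36(w+1)$ throughout $S_e$. By Markov's inequality, such terms have total weight at most $1/18$. The weight that remains covered is at least $1/9-1/18=1/18$, which is one sixth of the total. ∎

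**Theorem 4.2** *Let the affinities be nonnegative, let $t\ge16$, and suppose a path decomposition of $G$ of width $w\ge1$ is given. In time $(nK)^{O(t)}$ we can compute $A_t$ and a random one-to-one labeling $X$ with*

$$A^*\ \le\ A_t\ \le\ O\!\left(\sqrt w+\frac wt\right)\mathbb E\,A(X).$$

*In particular, ratio $O(\sqrt w)$ is attained in time $(nK)^{O(\sqrt w)}$.*

**Proof** Solve the relaxation and apply Lemma 4.1 to its weights $c_e$. Put $h=36(w+1)$ and $R=\lceil\sqrt h+h/t\rceil$, and run Figure 1 on the resulting forest.

The path of a monochrome term consists of its earliest point and the ancestors of that point with the same color. Its expected size is at most $d=2+h/(8R)$. Since $R\ge\sqrt h\ge6$, we have $d\le2+R/8\le R$. Since $R\ge h/t$, we have $4d\le8+t/2\le t$. Theorem 3.3 gives $\mathbb E\,A(X)\ge A_t/(1536R)$.

For the last claim take $t=\max(16,\lceil\sqrt w\rceil)$. ∎

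### 4.2. Treewidth

A tree decomposition of width $w$ gives a scheme that covers every term and has $|\Gamma(v)|\le w$, namely a perfect elimination order of the associated chordal graph. Root paths in this scheme can be long, but the coloring tends to end them.

**Lemma 4.3** *If $|\Gamma(u)|\le w$ for all $u$, then the path of a covered term, conditioned on the term being monochrome, has expected size at most $2(1-p)^{-w}$.*

**Proof** Condition on $v$ having color $\kappa$. Whether $u\in P(v)$ depends only on the colors of the points up to $u$ in the order. Given that $u\in P(v)$, it is the root when no point of $\Gamma(u)$ has color $\kappa$, which has probability at least $(1-p)^w$. The path has exactly one root, so

$$(1-p)^w\sum_u\Pr[u\in P(v)]\le1 .$$

This handles vertex terms.

For a monochrome edge $\{v,u\}$ with $v<u$, the path consists of its points before $u$, followed by $P(u)$. The first part does not depend on the color of $u$. Given that color, the second part depends only on later points. Each part therefore has expected size at most $(1-p)^{-w}$. ∎

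**Theorem 4.4** *Let the affinities be nonnegative, suppose a tree decomposition of $G$ of width $w\ge2$ is given, and put $t=\lceil8w^{1/8}\rceil$. In time $(nK)^{O(t)}$ we can compute $A_t$ and a random one-to-one labeling $X$ with $A^*\le A_t\le O(w/\log w)\,\mathbb E\,A(X)$.*

**Proof** Take $R=\lceil2w/\ln w\rceil$. Then $(1-p)^{-w}\le e^{2pw}\le w^{1/8}$. By Lemma 4.3, Theorem 3.3 applies with $d=2w^{1/8}\le R$. ∎

### 4.3. The Level of the Relaxation

The term $w/t$ in Theorem 4.2 is necessary for this relaxation. The example uses the standard device of random linear equations that are locally solvable.

**Theorem 4.5** *For all $w\ge1$ and $t\ge2$, there is an instance of pathwidth $w$ with $A_t\ge\frac{w}{2t}A^*$ and $A^*>0$.*

**Proof** Let $G$ be complete on $n=w+1$ points, and choose a prime $q>\max(n,2^{\binom n2})$. Each point $i$ has a private set of labels, one for each polynomial $f_i$ of degree less than $t$ over $\mathbb F_q$. For $i<j$, the edge $ij$ has affinity 1 when both points use their own labels and $f_i(j)-f_j(i)=b_{ij}$. All other affinities are zero.

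On each set $S$ of at most $t$ points, take the uniform distribution over solutions of the equations inside $S$. If $|S|<t$, each solution extends to a new point in exactly $q^{t-|S|}$ ways, so (1) holds. The labels are private, so (2) holds. Hence $A_t=\binom n2$.

Now choose the $b_{ij}$ independently and uniformly. The probability that some choice of polynomials satisfies more than $tn$ equations is at most $q^{tn}2^{\binom n2}q^{-tn-1}<1$. For some choice of the $b_{ij}$ we therefore have $1\le A^*\le tn$. ∎

## 5. Hardness of the Assignment Constraint

We now show that no efficient method removes the term $\sqrt w$. The starting point is Feige's gap for set cover [8], in a form like the one used in [9]. We also need distinct sets to be nearly disjoint.

**Lemma 5.1** *For every $\delta\in(0,1)$ there is a constant $C\ge1$ such that the following holds for every constant $N_0$. Consider integers $N,s\ge N_0$, a ground set $\Omega$ of size $Ns$, and a family $\mathcal B$ of $s$-element subsets with $N\le|\mathcal B|\le CN$. Suppose that each element lies in at most $C$ sets and that distinct sets share at most $\delta s$ elements. It is NP-hard to distinguish between these cases:*

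- *Yes: some $N$ members of $\mathcal B$ partition $\Omega$.*
- *No: for every $\ell\ge0$, any $\ell N$ members of $\mathcal B$ cover at most a fraction $1-e^{-\ell}+\delta$ of $\Omega$.*

**Proof** See the supplement.

We compose this set system with itself $h$ times. In the No case, the nested sets containing a random element behave no better than a critical branching process. Recursive composition with this effect goes back to Halperin and Krauthgamer [12]; see also [10]. Our setting has an extra difficulty: nothing forces the choices at different depths to agree, so a solution may form many short chains and collect partial credit from each. The next lemma bounds all such solutions at once.

### 5.1. Chains of Marked Boxes

A *cell* is an element $\omega\in\Omega^h$. A *box* of depth $i\le h$ is a sequence $\tau=(B_1,\dots,B_i)$ of members of $\mathcal B$. It *contains* the cells with $\omega_j\in B_j$ for all $j\le i$, and these form a fraction $\mu(\tau)=N^{-i}$ of all cells. The empty sequence $\emptyset$ is the box of depth zero.

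Suppose some boxes are marked. A *chain* is a set of marked boxes that is totally ordered by the prefix relation. Let $M(\omega)$ be the largest size of a chain all of whose boxes contain $\omega$.

**Lemma 5.2** *In the No case with $\delta\le1/(2h)$, mark at most $N^i$ boxes of each depth $i=1,\dots,h$. Then the average of $M(\omega)$ over all cells is at most $\frac92\sqrt h+1$.*

**Proof** Let $q_m(\tau)$ be the fraction of the cells of $\tau$ that lie in every box of some chain of $m$ proper extensions of $\tau$. Thus $q_0(\tau)=1$, and the average of $M$ is $\sum_{m\ge1}q_m(\emptyset)$.

Fix $m\ge1$. Put $Q_m(\tau)=q_{m-1}(\tau)$ if $\tau$ is marked, and $Q_m(\tau)=q_m(\tau)$ otherwise. For a box of depth $i<h$, define

$$\lambda_m(\tau)=\frac1N\sum_{B\in\mathcal B}Q_m(\tau B),$$

where $\tau B$ is $\tau$ with $B$ appended. At depth $h$ put $\lambda_m(\tau)=0$, and note that $q_m(\tau)=0$ there.

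*One step.* All boxes in a chain of proper extensions of $\tau$ have the same set $B$ in position $i+1$. So the cells of $\tau$ counted by $q_m(\tau)$ are those whose last $h-i$ coordinates lie in $\bigcup_B B\times T_B$, where $T_B\subseteq\Omega^{h-i-1}$ has density $Q_m(\tau B)$.

For a fixed tail $\omega'\in\Omega^{h-i-1}$, let $\ell(\omega')N$ be the number of sets $B$ with $\omega'\in T_B$. The average of $\ell(\omega')$ is $\lambda_m(\tau)$. The union bound, and the No condition combined with concavity, give respectively

$$q_m(\tau)\le\lambda_m(\tau),\qquad q_m(\tau)\le1-e^{-\lambda_m(\tau)}+\delta .$$

We deduce that

$$\lambda_m(\tau)-q_m(\tau)\ \ge\ \max\left\{0,\ \tfrac12q_m(\tau)^2-2\delta\right\}. \tag{4}$$

Indeed, write $q=q_m(\tau)$ and $\lambda=\lambda_m(\tau)$. If $q\le\delta$, the maximum is zero. Otherwise

$$\lambda\ge-\ln\big(1-(q-\delta)\big)\ge(q-\delta)+\tfrac12(q-\delta)^2\ge q+\tfrac12q^2-2\delta .$$

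*Summing over boxes.* Define

$$Z_m=\sum_{\tau\text{ marked}}\mu(\tau)\,q_m(\tau).$$

The marked boxes have total weight $Z_0\le h$. Since $\mu(\tau B)=\mu(\tau)/N$,

$$\sum_\tau\mu(\tau)\big(\lambda_m(\tau)-q_m(\tau)\big)=\sum_{\tau\ne\emptyset}\mu(\tau)Q_m(\tau)-\sum_\tau\mu(\tau)q_m(\tau)=Z_{m-1}-Z_m-q_m(\emptyset).$$

Using the first bound in (4) at every box gives

$$Z_{m-1}-Z_m\ \ge\ q_m(\emptyset)\ \ge\ 0. \tag{5}$$

Using the second bound at the marked boxes and the first elsewhere, followed by the Cauchy–Schwarz inequality, gives

$$Z_{m-1}-Z_m\ \ge\ \frac{Z_m^2}{2h}-2\delta h\ \ge\ \frac{Z_m^2}{2h}-1. \tag{6}$$

*Solving the recurrence.* Put $m_0=\lceil\frac52\sqrt h\rceil$, and suppose that $Z_{m_0}>2\sqrt h$. By (5), $2\sqrt h<Z_m\le h$ for all $m\le m_0$. For $1\le m\le m_0$, inequality (6) then gives $Z_{m-1}\ge Z_m+Z_m^2/(4h)$, and hence

$$\frac1{Z_{m-1}}\ \le\ \frac1{Z_m}-\frac1{4h+Z_m}\ \le\ \frac1{Z_m}-\frac1{5h}.$$

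Summing yields $Z_{m_0}\le5h/m_0\le2\sqrt h$, a contradiction. So $Z_{m_0}\le2\sqrt h$. Finally, bound the first $m_0$ terms by 1 and sum (5) over $m>m_0$:

$$\sum_{m\ge1}q_m(\emptyset)\le m_0+Z_{m_0}\le\tfrac92\sqrt h+1. \qquad ∎$$

### 5.2. Reduction to Graph Matching

Given graphs $G$ and $H$, take the vertices of $H$ as labels. Give an edge of $G$ affinity 1 when it is *preserved*, that is, mapped to an edge of $H$, and let all other affinities be zero.

**Theorem 5.3** *Fix an integer $h>64$. Given unweighted graphs $G$ and $H$ with $|V(G)|\le|V(H)|$, where $G$ has treedepth at most $h+1$ and hence pathwidth at most $h$, it is NP-hard to distinguish between these cases:*

- *some one-to-one labeling preserves every edge of $G$;*
- *every one-to-one labeling preserves at most a fraction $8/\sqrt h$ of the edges of $G$.*

**Proof** Apply Lemma 5.1 with $\delta=1/(2h^3)$ and $N_0=3h^2C^h$. Let $L=(Ns)^h$ be the number of cells.

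The graph $G$ has a *hub* of depth $i$ for each sequence in $[N]^i$, for $1\le i\le h$. For each $b\in[N]^h$ it also has $s^h$ *leaves*, each adjacent to the $h$ nonempty prefixes of $b$. There are $L$ leaves and $hL$ edges, and a hub of depth $i$ has degree $LN^{-i}$. The prefix order, with the leaves at the bottom, shows that the treedepth is at most $h+1$.

The graph $H$ has a vertex for each cell and for each box of positive depth. Each box is adjacent to the cells it contains. A box of depth $i$ has degree $LN^{-i}$, and a cell has degree at most $hC^h$. Since $|\mathcal B|\ge N$, there are at least as many labels as points. Both graphs have polynomial size for fixed $h$.

*Yes case.* Let $B_1,\dots,B_N$ partition $\Omega$. Map each hub $(b_1,\dots,b_i)$ to the box $(B_{b_1},\dots,B_{b_i})$. Map the leaves of $b$ bijectively to the $s^h$ cells in the box of $b$. This labeling is one-to-one and preserves every edge.

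*No case.* Fix a one-to-one labeling $X$. Call a hub *regular* if it is mapped to a box of its own depth. We count the preserved edges in three groups.

First consider the irregular hubs of a given depth $i$.

- At most $hC^hN^{i-1}$ of them are mapped to shallower boxes, since there are no more such boxes than that. They account for at most $hC^hL/N$ preserved edges.
- Those mapped to deeper boxes account for at most $N^i\cdot LN^{-i-1}=L/N$.
- Those mapped to cells account for at most $N^i\cdot hC^h\le hC^hL/s$.

Over all depths, the total is at most $3h^2C^hL/N_0=L$.

Next, call a leaf *mixed* if it has preserved edges to regular hubs $u$ and $v$, where $u$ is a prefix of $v$ but $X_u$ is not a prefix of $X_v$. These two boxes have different sets in some position, so they share at most $\delta LN^{-i}$ cells, where $i$ is the depth of $v$. For each $i$ there are at most $hN^i$ such pairs $(u,v)$. Since distinct leaves receive distinct labels, at most $\delta h^2L$ leaves are mixed. They account for at most $\delta h^3L\le L$ edges.

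Finally, mark the boxes assigned to regular hubs. At most $N^i$ boxes of depth $i$ are marked. Each remaining preserved edge joins a regular hub to a leaf that is not mixed and is mapped to some cell $\omega$. For any one such leaf, the boxes of these hubs form a chain and all contain $\omega$, so there are at most $M(\omega)$ of them. Each cell is used at most once. By Lemma 5.2, this group has at most $(\frac92\sqrt h+1)L$ edges.

In total, at most $(\frac92\sqrt h+3)L\le8\sqrt h\,L$ of the $hL$ edges are preserved. ∎

### 5.3. Discussion

Theorem 5.3 limits bounds as well as matchings. For fixed $w>64$, a polynomial-time upper bound on $A^*$ that is always within a factor smaller than $\sqrt w/8$ on pathwidth $w$ would separate the two cases and give P = NP. A randomized matching algorithm with such an expected ratio would give NP = RP. Together with Theorem 4.2, this establishes the threshold $\Theta(\sqrt w)$ for pathwidth and for treedepth.

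Adding Theorem 4.5, the worst-case ratio $A_t/A^*$ on pathwidth $w$ is $\Theta(\sqrt w+w/t)$ for all fixed $t\ge16$, unless P = NP. Larger local distributions thus improve the worst case until their size reaches about $\sqrt w$, and after that they gain only a constant factor.

The exponent of the running time should be expected to grow with $w$. Under Gap-ETH, Dinur and Manurangsi [6] rule out ratio $n^{1-\varepsilon}$ in time $f(n)K^{O(1)}$ for pairwise problems on $n$ variables. Giving each variable private labels turns these into assignment problems of pathwidth less than $n$.

## 6. Conclusion

For nonnegative affinities on graphs of fixed pathwidth or treedepth $w$, the one-to-one constraint turns an exactly solvable problem into one whose best approximation ratio is $\Theta(\sqrt w)$, unless NP = RP. A linear bound and a simple randomized rounding attain this order. The result is asymptotic: our constants are large, and we make no claim about performance on image benchmarks. For treewidth we have shown only that the ratio lies between $\Omega(\sqrt w)$ and $O(w/\log w)$, and closing this gap remains open.

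## References

[1] W. P. Adams and T. A. Johnson. Improved linear programming-based lower bounds for the quadratic assignment problem. In *Quadratic Assignment and Related Problems*, DIMACS Series 16, 1994.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3), 1998.

[3] É. Bamas, S. Li, and L. Rohwedder. Randomized rounding over dynamic programs. Preprint, 2025.

[4] N. Bansal, K.-W. Lee, V. Nagarajan, and M. Zafer. Minimum congestion mapping in a cloud. *SIAM J. Comput.*, 44(3), 2015.

[5] H. L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.*, 25(6), 1996.

[6] I. Dinur and P. Manurangsi. ETH-hardness of approximating 2-CSPs and directed Steiner network. In *ITCS*, 2018.

[7] Z. Dvořák and J.-S. Sereni. On fractional fragility rates of graph classes. *Electron. J. Combin.*, 27(4), 2020.

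[8] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45(4), 1998.

[9] U. Feige, L. Lovász, and P. Tetali. Approximating min sum set cover. *Algorithmica*, 40(4), 2004.

[10] E. Halperin, G. Kortsarz, R. Krauthgamer, A. Srinivasan, and N. Wang. Integrality ratio for group Steiner trees and directed Steiner trees. *SIAM J. Comput.*, 36(5), 2007.

[11] S. Haller, L. Feineis, L. Hutschenreiter, F. Bernard, C. Rother, D. Kainmüller, P. Swoboda, and B. Savchynskyy. A comparative study of graph matching algorithms in computer vision. In *ECCV*, 2022.

[12] E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. In *STOC*, 2003.

[13] S. Khot. Hardness results for coloring 3-colorable 3-uniform hypergraphs. In *FOCS*, 2002.

[14] K. Makarychev, R. Manokaran, and M. Sviridenko. Maximum quadratic assignment problem: Reduction from maximum label cover and LP-based approximation algorithm. *ACM Trans. Algorithms*, 10(4), 2014.

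[15] V. Nagarajan and M. Sviridenko. On the maximum quadratic assignment problem. *Math. Oper. Res.*, 34(4), 2009.

[16] C. H. Papadimitriou and M. Yannakakis. The traveling salesman problem with distances one and two. *Math. Oper. Res.*, 18(1), 1993.

[17] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27(3), 1998.

[18] H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.*, 3(3), 1990.

[19] L. Torresani, V. Kolmogorov, and C. Rother. Feature correspondence via graph matching: Models and global optimization. In *ECCV*, 2008.

[20] J. Yarkony, C. Fowlkes, and A. Ihler. Covering trees and lower-bounds on quadratic assignment. In *CVPR*, 2010.

## Supplement

### 1. Proof of Lemma 5.1

A label cover instance is a simple bipartite graph with sides $U$ and $W$, alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_{uz}:\Sigma\to\Sigma'$ for each edge $uz$. An edge is satisfied if $\pi_{uz}$ sends the label of $u$ to the label of $z$. We use the following known result.

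**Lemma A** (smooth label cover [2, 8, 13, 17]) *For every $\eta>0$, it is NP-hard to distinguish satisfiable instances from instances in which at most an $\eta$ fraction of the edges can be satisfied. This holds with alphabets of constant size, a constant degree $\Delta$ on $U$, a constant degree $D\ge1/\eta$ on $W$, and the following property: for each $u\in U$ and each pair $\sigma\ne\sigma'$, at most an $\eta$ fraction of the neighbors $z$ of $u$ have $\pi_{uz}(\sigma)=\pi_{uz}(\sigma')$.*

We recall the construction so that the degree conditions can be checked. Start from the gap version of 3SAT in which each clause has three distinct variables and each variable occurs in five clauses [8]. A vertex of $U$ is a sequence of $Tr$ clauses, labeled by one satisfying assignment per position. Its neighbors are obtained by choosing $r$ positions and replacing each of those clauses by one of its variables. The maps are restrictions.

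The degrees are $\Delta=\binom{Tr}{r}3^r$ and $D=5^r$. A position in which two labels differ is replaced with probability $1/T$. Fixing the replaced positions and the other clauses leaves the $r$-fold repetition of the clause–variable game, whose value on No instances tends to zero with $r$ [17]. It remains to take $T$ and $r$ large.

**Proof of Lemma 5.1** Choose $\eta$ with $2\eta\le\delta$ and $(1+\ln(1/\delta))\sqrt\eta\le\delta$, and take an instance from Lemma A. For each $z\in W$, number its neighbors $u$ by $\iota_z(u)\in[D]$. Following [8], define

$$\Omega=W\times[D]^{\Sigma'},\qquad B_{u,\sigma}=\big\{(z,f):\ z\text{ is adjacent to }u,\ \ f(\pi_{uz}(\sigma))=\iota_z(u)\big\}.$$

Put $N=|U|$, $s=\Delta D^{|\Sigma'|-1}$ and $C=D|\Sigma|$. Each set has $s$ elements, and $|\Omega|=Ns$ because $|W|D=N\Delta$. There are $N|\Sigma|$ sets, and each element lies in at most $C$ of them.

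Consider two sets and a common neighbor $z$ of their vertices. If their labels project to different symbols at $z$, they share a $1/D$ fraction of their elements over $z$. If the labels project to the same symbol and the vertices differ, they share none. If the vertices are equal, the labels project to the same symbol for at most an $\eta$ fraction of the neighbors $z$. So distinct sets share at most $(\eta+1/D)s\le\delta s$ elements.

*Yes case.* Take the $N$ sets given by a satisfying labeling, and let $\beta_z$ be the label of $z$. The element $(z,f)$ belongs to exactly one of these sets, that of the neighbor numbered $f(\beta_z)$.

*No case.* Take any $\ell N$ sets. We may assume $\ell\le\ln(1/\delta)$, since otherwise the claimed bound exceeds 1. Let $\Lambda(u)$ be the list of labels $\sigma$ for which $B_{u,\sigma}$ was taken. Let $m_{z\beta}$ be the fraction of neighbors $u$ of $z$ with $\beta\in\pi_{uz}(\Lambda(u))$, and put

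$$\ell_z=\sum_\beta m_{z\beta},\qquad \nu_z=\max_\beta m_{z\beta}.$$

By regularity, the average of $\ell_z$ is at most $\ell$. Since $1-m\ge e^{-m}(1-m^2)$ on $[0,1]$, the fraction of uncovered elements over $z$ is

$$\prod_\beta(1-m_{z\beta})\ \ge\ e^{-\ell_z}(1-\nu_z\ell_z)\ \ge\ e^{-\ell_z}-\nu_z .$$

Let $\bar\nu$ be the average of $\nu_z$. Label each $z$ by a symbol attaining $\nu_z$, and label each $u$ with a nonempty list by a uniformly random member of that list. At most an $\ell\sqrt\eta$ fraction of the vertices in $U$ have lists longer than $1/\sqrt\eta$. So the expected fraction of satisfied edges is at least $\sqrt\eta\,(\bar\nu-\ell\sqrt\eta)$. This is at most $\eta$, whence $\bar\nu\le(1+\ell)\sqrt\eta\le\delta$. By convexity, the uncovered fraction of $\Omega$ is at least $e^{-\ell}-\delta$.

Finally, starting from disjoint copies of the label cover instance makes $N\ge N_0$, and replacing every element of $\Omega$ by the same number of copies makes $s\ge N_0$. Neither operation changes $C$ or any of the properties proved above. ∎
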